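# Estimation Error Guarantees for Distinct Values in Partially Sorted Columns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charikar, Chaudhuri, Motwani, and Narasayya showed that estimating the number of distinct values from $r$ of the $n$ rows of a column incurs worst-case ratio error $\Omega(\sqrt{n/r})$, even if the rows are chosen adaptively. We ask what happens when the column is known to be nondecreasing along a given partial order on the rows. For every partial order and every accuracy, one combinatorial parameter determines the number of rows that must be examined to succeed with probability $3/4$, up to a factor $O(\log n)$ in each direction. For sorted runs of arbitrary lengths, and for sorted arrays of fixed dimension and equal sides, our bounds match up to constants. When $r$ is at most a small constant fraction of $n$, the optimal ratio error is $1+\Theta(\min\{\sqrt{n/r},\sqrt{nk}/r\})$ for $k$ equal runs, and $1+\Theta(\sqrt n/r^{3/4})$ for a square matrix with sorted rows and columns. Any such gain requires both adaptivity and randomization.

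## 1. INTRODUCTION

A query optimizer needs the number of distinct values in a column, and often cannot afford a scan to get it. Charikar, Chaudhuri, Motwani, and Narasayya [4] determined what can be guaranteed without one. With $r$ of the $n$ rows, the best worst-case ratio error has order $\sqrt{n/r}$. A uniform sample attains this, and choosing rows adaptively does not help.

Their hard input is a constant column with a few rare values placed in random rows. Many stored columns cannot look like this. A log-structured merge tree [14] keeps its keys in sorted runs. In a table sorted on two attributes, the second attribute also forms sorted runs. Under an order dependency [7], an attribute is nondecreasing in each of several others, as a shipping charge is in weight and distance. In each case there is a partial order on the rows that the column must respect.

This paper determines how much that knowledge is worth. We first prove a negative result that applies to every partial order. We then give an adaptive estimator that matches it up to logarithmic factors on every partial order, and up to constant factors on sorted runs and sorted arrays. The bound of [4] is the case in which no two rows are comparable.

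### 1.1 Related Work

Haas et al. [9] compare many sampling-based estimators. For unordered columns, $\Theta(n/\alpha^2)$ rows are necessary and sufficient for ratio error $\alpha$ [4; 2]. Later work settled the additive version: error $cn$, for a small constant $c$, takes $\Theta(n/\log n)$ samples [16; 19; 20]. These results make no use of the positions of the rows.

The closest work concerns what is, in our terms, a single sorted run. There, two probes reveal whether an interval contains a change of value. Stockmeyer [18] and Ron and Tsur [17] estimate the size of a hidden set from such emptiness tests, on subtrees and on intervals respectively. Square-root behavior at constant accuracy appears in their work, up to logarithmic factors, and we do not claim that exponent as new for one run. Raskhodnikova et al. [15] estimate the run-length encoding cost of an arbitrary string. We know of no earlier characterization for several runs, for sorted matrices, or for general orders. In these settings a value may recur in unrelated places, so counting changes does not count values.

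Our estimator borrows several ideas. It removes repetitions with a random-order membership test, in the manner of Karp, Luby, and Madras [10]. Their union estimator is optimal in its own model [3], but it assumes that each set can be counted and sampled at unit cost. For us, providing such access is a main part of the problem. We also use the scaling of a thinned count by a geometric mean [4; 15], the order-statistic estimator of [1], and the selective-sampling rule of querying only what cannot be inferred [5]. Lemma 2 adapts the maximum-degree argument of Kleitman and Winston [11].

Two other results are analogous to ours. Linial and Saks [12] characterized the cost of *searching* data stored consistently with any partial order. Novak [13] showed that adaptivity and randomization help in integrating monotone functions only when used together.

### 1.2 Overview and Discussion of Main Results

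Call the examination of one row a *probe*. Three questions guide the paper.

**Cost:** How many probes are needed for ratio error $1+\eta$?

**Structure:** Which feature of the order is responsible for that cost?

**Strategy:** Can a fixed sample, or a deterministic search, achieve it?

In Section 2 we define the relevant feature. A *$(t,b)$-band* is a set $W$ of rows arranged in $t$ successive layers, with each row comparable to at most $b$ rows of its own layer. Put
$$\beta(\eta)=\max_{(t,b)\text{-bands }W}\ \frac{|W|}{\max\{b,\ \eta^2t\}}.$$
Our main result is that, for every partial order and every $0<\eta\le\sqrt n$, the optimal number of probes $r^*(\eta)$ satisfies
$$\Omega\big(\beta(\eta)/\log 2n\big)\ \le\ r^*(\eta)\ \le\ O\big(\beta(\eta)\log 2n\big).$$
The same formula covers small relative errors and large ratio errors.

Section 3 proves the lower bound. It also shows that, under every order, deterministic estimators and non-adaptive estimators still have error $\Omega(\sqrt{n/r})$. Section 4 proves the upper bound with an estimator called OGE (Order-Guided Estimator). Section 5 removes the logarithms for the following layouts.

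| Known order | Probes for ratio error $1+\eta$ | Best $\eta$ with $r$ probes |
|---|---|---|
| None [4] | $n/\eta^2$ | $\sqrt{n/r}$ |
| One sorted run | $\sqrt n/\eta$ | $\sqrt n/r$ |
| $k$ equal sorted runs | $\min\{n/\eta^2,\ \sqrt{nk}/\eta\}$ | $\min\{\sqrt{n/r},\ \sqrt{nk}/r\}$ |
| Sorted array, $h$ equal sides | $(n/\eta^2)^{h/(h+1)}$ | $\sqrt n/r^{(h+1)/(2h)}$ |

All entries are tight up to constants, for fixed $h$. Probe counts are capped at $n$, and the last column assumes that $r$ is at most a small constant fraction of $n$. We also give a tight formula for runs of unequal lengths.

## 2. PRELIMINARIES

The rows form an $n$-element set $P$ with a partial order $\preceq$ that is known to the estimator. A *column* is a function $C:P\to\mathbb R$ such that $x\preceq y$ implies $C(x)\le C(y)$. Let $D$ be its number of distinct values, and let $n_v$ be the number of rows with value $v$. A probe at $x$ returns $C(x)$. We count only probes.

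As in [4], the *ratio error* of an estimate $\hat D$ is $\max\{\hat D/D,\ D/\hat D\}$. Let $r^*(\eta)$ be the least $r\ge1$ for which some adaptive randomized estimator, making at most $r$ probes, has ratio error at most $1+\eta$ with probability at least $3/4$ on every column. Guessing $\sqrt n$ gives error at most $\sqrt n$, so we assume $0<\eta\le\sqrt n$ throughout. We write $\log$ for $\log_2$. Hidden constants are absolute, except in Section 5.2.

A *layering* is a sequence of disjoint, possibly empty sets $W_1,\dots,W_t\subseteq P$ such that $x\in W_i$, $y\in W_j$ and $x\preceq y$ imply $i\le j$. Its union is a *$(t,b)$-band* if every row is comparable to at most $b$ rows of its own layer, itself included. Here $t$ and $b$ are positive integers. With $\beta$ as in Section 1.2, we have
$$\beta(\eta)\ge1,\qquad \beta(\eta/K)\le K^2\beta(\eta)\quad\text{for }K\ge1. \tag{1}$$
The first inequality holds because $P$ is a $(1,n)$-band. Reversing the order does not change $\beta$.

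A *chain* is a set of pairwise comparable rows, and an *antichain* is a set of pairwise incomparable rows. The *width* is the largest size of an antichain. We use the following result, whose case $m=1$ is Dilworth's theorem [6].

**Greene–Kleitman theorem [8].** *In a finite partial order, the largest size of a union of $m$ antichains equals the minimum of $\sum_{L\in\mathcal L}\min\{|L|,m\}$ over all partitions $\mathcal L$ into chains.*

## 3. NEGATIVE RESULTS FOR ORDERED COLUMNS

In an ordered column, a rare value cannot sit between two equal values. It has to hide where the column steps from one common value to the next. More steps give the adversary more hiding places. They also raise $D$, so that more values must be hidden to change the count appreciably. The parameter $\beta$ balances these two effects.

Given a layering, a *pocket* is a subset of one layer that is closed downward within that layer.

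**THEOREM 1.** *Suppose that a layering with $t$ layers has pockets $Y_1,\dots,Y_N$, each of size at most $b$, and that every row lies in at most $u$ of them, where $b,u\ge1$ are integers. Let $M=\frac1u\sum_i|Y_i|$. Then*
$$r^*(\eta)=\Omega\left(\frac{M}{\max\{b,\eta^2t\}}\right).$$

PROOF. Discard the empty layers, which can only strengthen the claim, and let $H=\max\{b,\eta^2t\}$.

If $M<t$, then $M/H\le\min\{n,1/\eta^2\}$. In that case, list the rows along a linear extension and make each row its own layer and pocket. The new system has $t=M=n$, $b=u=1$, and $M/H=\min\{n,1/\eta^2\}$. So we may assume $M\ge t$. Since $r^*\ge1$, we may also assume that $M/H$ exceeds a large constant.

The layers of one parity account for at least half of $\sum_i|Y_i|$. Call integers of this parity *open*, and keep only the pockets in open layers. Their total size $S$ satisfies $S\ge uM/2\ge ut/2$.

*The columns.* The *level* of a row $x$ is the least $j$ such that $x\preceq y$ for some $y\in W_j$, or $t+1$ if there is none. Levels are nondecreasing along $\preceq$, and the rows of $W_j$ have level $j$. A row $x$ of open level $j\le t$ is *active* if $z(x)\preceq x$ for some row $z(x)\in W_j$. Fix an order-preserving injection $\sigma:P\to(0,1)$.

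Switch on any collection of pockets, and let $Y$ be their union. For a row $x$ of level $j$, define
$$C(x)=\begin{cases}
j & j\text{ not open},\\
j-1 & j\text{ open, }x\text{ not active},\\
\min\big(\{j+1\}\cup\{j+\sigma(y):y\in Y\cap W_j,\ y\succeq x\}\big) & x\text{ active}.
\end{cases}$$
Values at an open level $j$ lie in $[j-1,j+1]$, so $C$ respects comparisons between different levels. Within an open level, every row above an active row is active and takes its minimum over a smaller set. Hence $C$ is a column.

Each $y\in Y\cap W_j$ has value $j+\sigma(y)$, so there are exactly $|Y|$ non-integer values. The integer values lie in $\{0,\dots,t+1\}$ and are not open. All non-open integers in $\{1,\dots,t\}$ occur, and whether $0$ occurs does not depend on $Y$. Thus, for some $D_0\le t$ independent of $Y$,
$$D_0+|Y|\le D\le D_0+|Y|+1.$$

The value of a row that is not active does not depend on $Y$. If $x$ is active at level $j$, then every pocket containing some $y\in W_j$ with $y\succeq x$ also contains $z(x)$. So the answer to any probe is determined by at most $u$ specified switches.

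*The scenarios.* Let $K=200$. Let $\tau=t$ if $\eta<1$, and $\tau=0$ otherwise. Put $G=K\sqrt{H\tau}+K^2H$.

**Scenario A:** Each pocket is switched on independently with probability $\rho_A=\tau/(8S)$.

**Scenario B:** Each pocket is switched on independently with probability $\rho_B=\rho_A+G/S$.

We have $u\rho_A\le1/4$. Also $uG/S\le2K\sqrt{H/M}+2K^2H/M\le1/4$. Hence $u\rho_B\le1/2$.

If row $x$ lies in $u_x$ pockets, then the mean of $|Y|$ at rate $\rho$ is $\mu(\rho)=\sum_x(1-(1-\rho)^{u_x})$. On $[0,\rho_B]$ its derivative lies between $S/2$ and $S$. Therefore
$$\mu(\rho_A)\le\tau/8,\qquad \mu(\rho_B)-\mu(\rho_A)\ge G/2.$$
Flipping switch $i$ changes $|Y|$ by at most $|Y_i|$. The Efron–Stein inequality gives, in either scenario,
$$\operatorname{Var}|Y|\le\rho_B\sum_i|Y_i|^2\le\rho_BbS\le H(\tau+G)\le 2G^2/K^2.$$
So $|Y|$ is within $G/20$ of its mean with probability at least $0.98$.

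Define $D_A=D_0+1+\mu(\rho_A)+G/20$ if $\eta<1$, and $D_A=D_0+1$ otherwise. In the latter case $Y$ is empty in Scenario A. With probability at least $0.98$ each, $D\le D_A$ in Scenario A and $D\ge D_A+G/3$ in Scenario B. Moreover,
$$\big((1+\eta)^2-1\big)D_A\le
\begin{cases}3\eta(3t+G/20)\le9\sqrt{Ht}+3G/20 & \eta<1,\\ 6\eta^2t\le6H&\eta\ge1.\end{cases}$$
Both bounds are less than $G/3$, so $D_A+G/3>(1+\eta)^2D_A$. A successful estimator therefore returns at most $(1+\eta)D_A$ with probability at least $0.73$ in Scenario A, and with probability at most $0.27$ in Scenario B.

*Indistinguishability.* An estimator making $r$ probes can be simulated from $ur$ independent coins, by using the next coin whenever a new switch is needed. The relative entropy of one coin between the scenarios is at most
$$\frac{(\rho_B-\rho_A)^2}{\rho_B(1-\rho_B)}\le\frac{4K^2H(\tau+K^2H)}{S(\tau/8+K^2H)}\le\frac{32K^2H}{S}.$$
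Pinsker's inequality gives $0.46^2\le16K^2urH/S$. Hence $r=\Omega(M/H)$. $\square$

**THEOREM 2.** *For every partial order, $r^*(\eta)=\Omega(\beta(\eta)/\log2n)$.*

PROOF. Take a $(t,b)$-band $W$ attaining $\beta(\eta)$. Let $\mathrm{up}(x)$ count the rows at or above $x$ in its layer. For some power of two $a$, at least $|W|/\log2n$ rows satisfy $a\le\mathrm{up}(x)<2a$.

Delete the rows with $\mathrm{up}(x)\ge2a$. Every row above a surviving row in its layer also survives, so the remaining counts are unchanged. For each surviving $y$, form the pocket of surviving rows at or below $y$ in its layer. Each pocket has at most $b$ rows, and $x$ lies in exactly $\mathrm{up}(x)$ pockets. Theorem 1 applies with $u=2a$ and $M\ge|W|/(2\log2n)$. $\square$

Restricted estimators do not benefit from the order at all, beyond constant factors.

**THEOREM 3.** *Fix any partial order. An estimator making $r\ge1$ probes that is either deterministic or non-adaptive has ratio error $\Omega(\sqrt{n/r})$, with probability at least $0.45$, on some column.*

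PROOF. Number the rows along a linear extension. Every nondecreasing sequence is then a column.

Run a deterministic estimator on $C(i)=i$, which has $n$ values. Its answers also fit a nondecreasing sequence with at most $r$ values. On one of the two columns its error is at least $\sqrt{n/r}$.

For a non-adaptive estimator, let $s=\lfloor n/(10r)\rfloor$. The claim is trivial if $s=0$. Otherwise choose one of $10r$ disjoint intervals of length $s$ at random. The first column is $0$ before the interval and $1$ elsewhere. The second differs only in having $s$ increasing values from $(0,1)$ on the interval. With probability at least $0.9$, no probe hits the interval. The two outputs then agree, and one of them has error at least $\sqrt{s/2}$. Averaging gives the claim. $\square$

## 4. A NEAR-OPTIMAL ESTIMATOR

A single sorted run gives the intuition. Probe about $r/2$ evenly spaced rows, including the first and last, and discard each gap whose endpoints agree. Every remaining gap has length $O(n/r)$ and contains a change of value. Changes therefore have density $\Omega(r/n)$ among the remaining adjacent pairs. Sampling about $r/4$ such pairs estimates their number with relative error $O(\sqrt n/r)$.

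For a general order, we visit rows in random order and skip those whose values can be inferred. We count one representative of each value, and use chains to recognize it.

### 4.1 The Order-Guided Estimator OGE

Given a parameter $\eta$, set
$$q=\min\{1,1/\eta^2\},\qquad m=\lceil1/\eta^2\rceil,\qquad\kappa=1000m.$$

1. Put each row into a set $Q$ independently with probability $q$. Let $d$ be the number of distinct values on $Q$.

2. Partition $Q$ into a family $\mathcal L$ of chains, by a rule that does not look at the column. Arrange the chains in uniformly random order. A row is a *head* if no lower row of its chain has the same value. A head is a *leader* if its value occurs in no earlier chain. There are exactly $d$ leaders.

3. Give the rows of $Q$ independent uniform arrival times in $[0,1]$. When $x$ arrives, decide whether it is a leader as follows.

   (a) Obtain the values of $x$ and of its predecessor in its chain, if any. A row $y$ is not probed if there are rows $y'\preceq y\preceq y''$ whose values are already known and equal.

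   (b) If $x$ is a head, look for $C(x)$ in the earlier chains, starting from the first, until it is found. Search each chain with a fixed balanced binary search tree. Never probe a row twice.

4. Stop when the $\kappa$-th leader arrives, at time $T$, and set $\tilde d=\kappa/T$. If there are fewer than $\kappa$ leaders, let $\tilde d$ be their number. Return $\tilde d$ if $\eta\le1$, and $\eta(\tilde d+1)$ otherwise.

Steps 1 and 2 make no probes. The choice of chains enters the analysis only through
$$\Phi(\eta)=E\Big[\sum_{L\in\mathcal L}m\log(1+|L|/m)\Big].$$

### 4.2 Analysis of OGE

The following lemma trades the thickness of layers for their number. We abbreviate $\beta(\eta)$ to $\beta$.

**LEMMA 1.** *Let $1\le\eta^2t\le b$, with $b$ real. Suppose that $W$ is the union of a layering with $t$ layers, in which every row has at most $b$ rows of its layer at or below it. Then $|W|\le12\beta\eta\sqrt{bt}$. The same holds with "above" in place of "below."*

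PROOF. Let $g=\eta\sqrt{bt}$, so that $g\ge\eta^2t\ge1$, and let $a=\lceil g\rceil\le2g$. Let $\delta(x)$ count the rows at or below $x$ in its layer. Split each layer according to the value of $\lceil\delta(x)/a\rceil$. Since $\delta$ increases along the order, this gives a layering with $t'=t\lceil b/a\rceil$ layers, and $\eta^2t'\le2g$.

Consider a row $y$ in the $i$-th part of an old layer. Choose $z$ minimal among the rows of that part at or below $y$. At least $(i-1)a$ rows of the old layer lie strictly below $z$. All of them lie below $y$, and none belongs to the part. Since $\delta(y)\le ia$, at most $a$ rows of the part lie at or below $y$.

By counting pairs, at least half the rows of $W$ have at most $2a$ rows of their part at or above them. These rows form a $(t',3a)$-band. Hence $|W|/2\le\beta\max\{3a,\eta^2t'\}\le6\beta g$. Reversing the order gives the last statement. $\square$

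**THEOREM 4.** *On every column, with probability at least $0.9$, OGE has ratio error at most $1+402\eta$ and makes $O(\beta(\eta)+\Phi(\eta))$ probes.*

PROOF. *Accuracy.* Let $\varepsilon=\min\{\eta,1\}/2$, so that $\varepsilon^2\kappa\ge250$. If $d<\kappa$, then $\tilde d=d$. Otherwise, the number of leaders that arrive by time $p$ is binomial with parameters $d$ and $p$. Chebyshev's inequality at $p=(1\pm\varepsilon)\kappa/d$ gives $|Td/\kappa-1|\le\varepsilon$, except with probability $3/(\varepsilon^2\kappa)\le0.012$. Outside this event, $\tilde d$ is within a factor $1+2\varepsilon$ of $d$, and the run ends by time
$$p_1=\min\{1,2\kappa/d\}.$$
For $\eta\le1$ we have $d=D$, which settles the error bound.

The variable $d$ is a sum of independent indicators, with mean
$$\bar d=\sum_v\big(1-(1-q)^{n_v}\big)\ \ge\ \max\Big\{qD,\ \tfrac12\sum_v\min\{1,qn_v\}\Big\}. \tag{2}$$
Except with probability $0.02$,
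$$d+m\ge(\bar d+m)/201. \tag{3}$$
Indeed, (3) is automatic if $\bar d<200$, and otherwise $\mathrm{Prob}[d<\bar d/2]\le4/\bar d\le0.02$. For $\eta>1$ we have $m=1$. The output then lies between $\eta(d+1)/2\ge D/(402\eta)$ and $\eta(2d+1)\le3\eta D$.

By (3), we also have $p_1\le p_0$, where
$$p_0=\min\{1,\ 804\kappa/(\bar d+m)\}$$
is not random. It remains to bound the expected cost of Step 3(a) up to time $p_0$, and that of Step 3(b) up to time $p_1$. In doing so we ignore the stopping rule.

*Step 3(a).* Let $\delta^-(y)$ count the rows of $P$ at or below $y$ that have value $C(y)$. Define $\delta^+(y)$ likewise for rows at or above $y$. Let $\delta_Q^\pm(y)$ be the corresponding counts in $Q$.

Fix $Q$ and the chains. The value of $y$ is requested at most twice: when $y$ arrives, and when its successor does. A request causes a probe only if one of the two sets counted by $\delta_Q^\pm(y)$ has had no earlier arrival. So each request causes a probe by time $p_0$ with probability at most
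$$\min\{p_0,1/\delta_Q^-(y)\}+\min\{p_0,1/\delta_Q^+(y)\}.$$
Given $y\in Q$, the variable $\delta_Q^\pm(y)-1$ is binomial with parameters $\delta^\pm(y)-1$ and $q$. Thus $E[1/\delta_Q^\pm(y)\mid y\in Q]\le1/(q\delta^\pm(y))$. The expected cost is therefore at most
$$2\sum_{y\in P}\Big(\min\{qp_0,1/\delta^-(y)\}+\min\{qp_0,1/\delta^+(y)\}\Big). \tag{4}$$

Set $t=\lceil2\bar d\rceil+m$ and $b_0=\eta^2t\ge1$. Since $qm\le2/\eta^2$, we have $qp_0=O(1/b_0)$. Call a value $v$ *light* if $n_v<1/q$, and *heavy* otherwise. Light values exist only when $\eta>1$. By (2), they occupy at most $2\bar d/q\le b_0$ rows, which contribute $O(1)$ to (4).

By (2) again, there are at most $t$ heavy values. The rows with heavy values and $\delta^-\le2^ib_0$, grouped by value, form a layering. By Lemma 1, there are at most $12\beta\,2^{i/2}b_0$ of them, for each $i\ge0$. So the $\delta^-$ terms of the rows with heavy values sum to at most
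$$qp_0\cdot12\beta b_0+\sum_{i\ge0}\frac{12\beta\,2^{(i+1)/2}b_0}{2^ib_0}=O(\beta).$$
The $\delta^+$ terms are symmetric. Hence (4) is $O(\beta)$.

*Step 3(b).* Fix $Q$ and its partition, and consider one chain $L$. Suppose that value $v$ occurs in $j_v$ chains. For $v$ to be sought in $L$ by time $p_1$, two independent events must occur:

- One of its $j_v$ heads arrives by time $p_1$. This has probability at most $p_1j_v$.
- No chain containing $v$ precedes $L$. This has probability at most $1/j_v$.

The expected number of distinct values sought in $L$ is thus at most $p_1d\le2\kappa$.

Searches for $a$ values touch at most $\min\{2^i,a\}$ nodes at depth $i$, and at most $|L|$ nodes in all. They therefore cost $O(a\log(1+|L|/a))$ probes. This function of $a$ is increasing and concave, and it vanishes at $0$. By Jensen's inequality, the expected cost in $L$ is $O(m\log(1+|L|/m))$. Summing over the chains and averaging over $Q$ gives $O(\Phi)$.

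By Markov's inequality, the total of the two costs exceeds $20$ times its mean with probability at most $0.05$. The three failure probabilities sum to less than $0.1$. $\square$

Run OGE with parameter $\eta'=\eta/402$, and halt it if it exceeds the probe bound of Theorem 4. This shows that
$$r^*(\eta)=O\big(\beta(\eta')+\Phi(\eta')\big). \tag{5}$$

### 4.3 Choosing the Chains

When $\eta>1$, we need to cover the random set $Q$ by few chains. Its largest antichain depends on $Q$, so bounding the intersection of $Q$ with each fixed band is not enough. We count all antichains instead.

**LEMMA 2.** *If $\eta>1$, the expected width of $Q$ is at most $70\beta(\eta)$.*

PROOF. For $U\subseteq P$, let $Z(U)=\sum_Aq^{|A|}$, where $A$ ranges over the antichains of $U$, including the empty one. Set $B=12\beta$, and define
$$\varphi(s)=q\min\{1,(qs/B)^{-4/3}\},\qquad F(s)=\sum_{i=1}^s\varphi(i).$$
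The function $\varphi$ is nonincreasing, so $F(s)\le\int_0^\infty\varphi=4B$.

We prove $Z(U)\le e^{F(s)}$ by induction on $s=|U|$. The case $s=0$ is clear. Choose $x\in U$ comparable to the largest number $\Delta$ of rows of $U$, itself included. Separate the antichains according to whether they contain $x$. This gives
$$Z(U)\le e^{F(s-1)}+qe^{F(s-\Delta)}\le e^{F(s-1)}\big(1+qe^{-(\Delta-1)\varphi(s)}\big).$$
It suffices to show that $qe^{-(\Delta-1)\varphi(s)}\le\varphi(s)$. Let $z=qs/B$.

**Case 1:** $z\le1$. Then $\varphi(s)=q$, and the inequality is immediate.

**Case 2:** $z>1$. Lemma 1 with $t=1$ gives $s\le B\eta\sqrt{\max\{\Delta,\eta^2\}}$. Since $s>B\eta^2$, it follows that $\Delta\ge z^2/q$. Hence
$$(\Delta-1)\varphi(s)\ge z^{2/3}-z^{-2/3}=2\sinh\big(\tfrac23\ln z\big)\ge\tfrac43\ln z,$$
which is the required inequality.

A set of width $w$ contains at least $2^w$ antichains, and $Z(P)$ is the expected number of antichains in $Q$. Thus $2^{E[w]}\le E[2^w]\le Z(P)\le e^{48\beta}$. $\square$

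**THEOREM 5.** *For every partial order, $r^*(\eta)=O(\beta(\eta)\log2n)$. If $\eta\le1$, OGE achieves ratio error $1+\eta$ with probability at least $3/4$ using $O(r^*(\eta)\log2n)$ probes.*

PROOF. Use the parameter $\eta'=\eta/402$, and choose $\mathcal L$ to minimize $\sum_L\min\{|L|,m\}$. Let $a_m(Q)$ be the largest size of a union of $m$ antichains in $Q$. We have $m\log(1+\ell/m)\le2\min\{\ell,m\}\log2n$ for $\ell\le n$. The Greene–Kleitman theorem then gives
$$\Phi(\eta')\le2E[a_m(Q)]\log2n.$$

If $\eta'>1$, then $m=1$, and Lemma 2 gives $E[a_m(Q)]\le70\beta(\eta')$.

If $\eta'\le1$, then $Q=P$. Take a largest union of $m$ antichains, and group its rows by the length of the longest chain in the union that ends at them. The result is an $(m,1)$-band. Hence $a_m(P)\le\eta'^2m\,\beta(\eta')\le2\beta(\eta')$.

The first claim now follows from (5) and (1). For the second, let $\eta\le1$ and use the single rows of this $(m,1)$-band as pockets. Since $\eta^2m=O(1)$, Theorem 1 gives $a_m(P)=O(r^*(\eta))$. Theorem 2 and (1) give $\beta(\eta')=O(r^*(\eta)\log2n)$. Theorem 4 completes the proof. $\square$

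## 5. TIGHT BOUNDS FOR COMMON LAYOUTS

### 5.1 Sorted Runs

**THEOREM 6.** *Let $P$ consist of $k$ chains of lengths $\ell_1,\dots,\ell_k$, with no comparisons between different chains. Then $r^*(\eta)=\Theta(\Lambda)$, where*
$$\Lambda=\max_{H\ge\max\{1,\eta^2\}}\ \sum_{i=1}^k\min\Big\{\frac{\ell_i}{H},\frac{H}{\eta^2}\Big\}.$$
*For runs of equal length, $\Lambda=\min\{n,\ n/\eta^2,\ \sqrt{nk}/\eta\}$.*

PROOF. For the lower bound, take the maximizing $H$, and set $b=\lfloor H\rfloor$ and $t=\lfloor H/\eta^2\rfloor$. Cut each run into blocks of $b$ consecutive rows, the last possibly shorter. For $j\le t$, let layer $j$ consist of the $j$-th blocks of the runs. This is a $(t,b)$-band with $\max\{b,\eta^2t\}\le H$, and its size is
$$\sum_i\min\{\ell_i,tb\}\ge H\Lambda/4.$$
Hence $\beta\ge\Lambda/4$. The blocks are disjoint pockets, so Theorem 1 with $u=1$ gives $r^*=\Omega(\Lambda)$.

Conversely, any $(t,b)$-band meets run $i$ in at most $\min\{\ell_i,tb\}$ rows. With $H=\max\{b,\eta^2t\}$ we have $tb\le H^2/\eta^2$. Hence $\beta\le\Lambda$.

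Let the chains of OGE be the intersections of $Q$ with the runs. Put $m_0=\max\{1,1/\eta^2\}$ and $y_i=q\ell_i/m_0$. Since $m_0\le m\le2m_0$, Jensen's inequality gives $\Phi\le2m_0\sum_i\log(1+y_i)$. Now substitute $H=2^j/q$ in the definition of $\Lambda$, multiply by $2^{-j}$, and sum over $j\ge0$:
$$2\Lambda\ge m_0\sum_i\sum_{j\ge0}\min\{4^{-j}y_i,1\}=\Omega\Big(m_0\sum_i\log(1+y_i)\Big).$$
Thus $\Phi=O(\Lambda)=O(\beta)$ for every parameter value. The upper bound follows from (5) and (1).

For equal lengths, the sum defining $\Lambda$ is $\min\{n/H,\ kH/\eta^2\}$. It is maximized at $H=\max\{1,\eta^2,\eta\sqrt{n/k}\}$. $\square$

For $k$ equal runs, the order therefore starts to help once there is about one probe per run. Beyond that point, the best $\eta$ falls as $1/r$ instead of $1/\sqrt r$. We note three further consequences.

**Geometric runs.** We always have $\Lambda\le\sum_i\sqrt{\ell_i}/\eta\le\sqrt{nk}/\eta$. If each run is at least twice as long as the one before, the first bound is $O(\sqrt n/\eta)$, as for a single run.

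**Key lookups.** The lower bound survives if the estimator may also ask, at unit cost, for the position of the first row of a given run with value at least $v$. In the proof of Theorem 1, comparisons with $v$ depend on the switches only at the open level $j$ with $j-1<v\le j+1$. Within one run, that level involves at most one pocket.

**Unknown boundaries.** Suppose that the table is sorted on $(A,C)$, that a probe returns both attributes, and that $A$ has $k$ values. OGE needs the run boundaries only within $Q$. Bisection finds them with $O(k\log(1+|Q|/k))=O(\sqrt{k|Q|})$ probes. So, with probability at least $3/4$, a total of $O(\sqrt{nk}/\eta)$ probes gives ratio error $1+\eta$, without knowledge of the boundaries or of $k$.

### 5.2 Sorted Arrays

**THEOREM 7.** *Let $P=\{1,\dots,N\}^h$ with the coordinatewise order, and let $n=N^h$. Then, with constants depending only on $h$,*
$$r^*(\eta)=\Theta\big(\min\{n,\ (n/\eta^2)^{h/(h+1)}\}\big).$$

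PROOF. Write $R=(n/\eta^2)^{h/(h+1)}$.

*Lower bound.* Let $a=\min\{N,\lfloor(n/\eta^2)^{1/(h+1)}\rfloor\}$. Place $a^h$ disjoint cubes of side $\lfloor N/a\rfloor$ in a grid inside $P$, and layer them by the sum of their grid indices. Different cubes in one layer are incomparable, so the cubes are pockets. We have $u=1$, $t\le ha$, $b\le n/a^h$, and $M\ge n/2^h$. Theorem 1 gives
$$r^*=\Omega\big(\min\{a^h,\ n/(\eta^2a)\}\big)=\Omega(a^h)=\Omega(\min\{n,R\}).$$

*Upper bound.* Clearly $r^*\le n$. By (5), it suffices to show that $\beta$ and $\Phi$ are $O(R)$ for every parameter value.

Tile $P$ by cubes of side $s\le N$, truncated at the boundary. Group into a *diagonal* the cubes whose indices differ by multiples of $(1,\dots,1)$. There are $O((N/s)^{h-1})$ diagonals, and rows in different cubes of a diagonal are comparable.

Consider a $(t,b)$-band $W$, where we may assume $b\le n$, and take $s=\lceil b^{1/h}\rceil$. A layer meets a diagonal in at most $s^h+b$ rows, so it has $O(N^{h-1}b^{1/h})$ rows. With $H=\max\{b,\eta^2t\}$,
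$$\frac{|W|}{H}=O\Big(\min\Big\{\frac nH,\ \frac{N^{h-1}H^{1/h}}{\eta^2}\Big\}\Big).$$
The geometric mean of the two terms, with weights $1/(h+1)$ and $h/(h+1)$, equals $R$. Hence $\beta=O(R)$.

If $\eta\le1$, use the lines parallel to one axis as chains. Then
$$\Phi=N^{h-1}m\log(1+N/m)=O\big(N^{h-1}m(N/m)^{1/(h+1)}\big)=O(R).$$

If $\eta>1$, let $\nu=qn\ge1$ and $s=\lceil q^{-1/h}\rceil$. There are $O(\nu)$ cubes. The number $X$ of rows of $Q$ in a cube is binomial with mean at most $2^h$, so $E[2^X]=O(1)$. The largest of these numbers therefore has expectation $O(\log2\nu)$. An antichain meets at most one cube of each diagonal, so the width $w$ of $Q$ satisfies $E[w]=O(\nu^{(h-1)/h}\log2\nu)$.

Partition $Q$ into $w$ chains by Dilworth's theorem. Then $\sum_L\log(1+|L|)\le w\log(1+|Q|/w)$. The right side is increasing and jointly concave in $w$ and $|Q|$. Hence
$$\Phi=O\big(\nu^{(h-1)/h}\log^22\nu\big)=O\big(\nu^{h/(h+1)}\big)=O(R).\qquad\square$$

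In particular, estimating the number of distinct entries of a sorted $N\times N$ matrix within a factor of two takes $\Theta(N^{4/3})$ probes.

## 6. CONCLUDING REMARKS

Adaptivity does not improve the worst-case error on unordered columns, but it can improve it polynomially once some order is known. The bands of the order determine the size of the improvement up to logarithmic factors, and OGE attains it.

For general orders, our upper and lower bounds differ by a factor $O(\log^2n)$, and OGE is within a factor $O(\log n)$ of optimal when $\eta\le1$. We do not know a parameter that is tight up to constants for every order. We have not optimized the constants or evaluated OGE experimentally. Our bounds also charge for individual rows, and it remains to find the corresponding bounds when a probe returns a whole page.

## 7. REFERENCES

[1] Z. Bar-Yossef, T.S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. In *Proceedings of RANDOM*, 2002.

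[2] Z. Bar-Yossef, R. Kumar, and D. Sivakumar. Sampling algorithms: lower bounds and applications. In *Proceedings of the ACM Symposium on Theory of Computing*, 2001.

[3] K. Bringmann, K.G. Larsen, A. Nusser, E. Rotenberg, and Y. Wang. Approximating Klee's measure problem and a lower bound for union volume estimation. arXiv:2410.00996.

[4] M. Charikar, S. Chaudhuri, R. Motwani, and V. Narasayya. Towards estimation error guarantees for distinct values. In *Proceedings of the ACM Symposium on Principles of Database Systems*, 2000.

[5] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning* 15 (1994).

[6] R.P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51 (1950).

[7] S. Ginsburg and R. Hull. Order dependency in the relational model. *Theoretical Computer Science* 26 (1983).

[8] C. Greene and D.J. Kleitman. The structure of Sperner $k$-families. *Journal of Combinatorial Theory, Series A* 20 (1976).

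[9] P.J. Haas, J.F. Naughton, S. Seshadri, and L. Stokes. Sampling-based estimation of the number of distinct values of an attribute. In *Proceedings of the International Conference on Very Large Data Bases*, 1995.

[10] R.M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10 (1989).

[11] D.J. Kleitman and K.J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics* 41 (1982).

[12] N. Linial and M. Saks. Every poset has a central element. *Journal of Combinatorial Theory, Series A* 40 (1985).

[13] E. Novak. Quadrature formulas for monotone functions. *Proceedings of the American Mathematical Society* 115 (1992).

[14] P. O'Neil, E. Cheng, D. Gawlick, and E. O'Neil. The log-structured merge-tree (LSM-tree). *Acta Informatica* 33 (1996).

[15] S. Raskhodnikova, D. Ron, R. Rubinfeld, and A. Smith. Sublinear algorithms for approximating string compressibility. arXiv:0706.1084.

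[16] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39 (2009).

[17] D. Ron and G. Tsur. The power of an example: hidden set size approximation using group queries and conditional sampling. arXiv:1404.5568.

[18] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing* 14 (1985).

[19] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of the ACM Symposium on Theory of Computing*, 2011.

[20] Y. Wu and P. Yang. Sample complexity of the distinct elements problem. arXiv:1612.03375.
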